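\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\j}{\hat{\jmath}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Growth Bounds and Extremal Lines for the Multiconductor Telegrapher's Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

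\begin{abstract}
We determine the worst-case growth, with length $d$, of the chain and ABCD matrices of a passive $n$-phase transmission line with constant parameters. For $n\geq2$, their norm at the complex frequency $s$ is at most a line-dependent constant times $(1+d)^{n-2}e^{d(\tau|\Re s|+a)}$. Here $1/\tau$ is the slowest characteristic speed and $a$ is the peak modal attenuation. Neither rate can be reduced, and for every $n$ we construct a line that attains the power $d^{n-2}$. For lines without shunt conductance, the optimal power is $d^{\lfloor n/2\rfloor-1}$. The usual diagonalizability assumption does not remove the polynomial factor: for $n=4k+2$, there is a line that satisfies it at every frequency and has a factor of at least $d^k$.
\end{abstract}

\section{Introduction}

Under the Telegrapher's equation, the voltages and currents at the two ends of a uniform $n$-phase line of length $d$ are related by the ABCD matrix $\Xi(s,d)$, or by its inverse, the chain matrix. Let $\Lb,\Rb,\Cb,\Gb$ be the inductance, resistance, capacitance and conductance per unit length. The classical analysis diagonalizes $(\Lb s+\Rb)(\Cb s+\Gb)$ on the imaginary axis, and so splits the line into exponentially attenuated modes~\cite[Chapter 7]{paul}. This suggests that the gain of $\Xi$ grows like $e^{ad}$, where $a$ is the supremum of the attenuation over all modes and frequencies. However, the product need not be diagonalizable~\cite{faria88}. Selvaratnam, Moreschini, Das, Parisini and Sandberg dispense with that assumption, and prove in~\cite[Theorem 2]{source} that
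\begin{equation}
\|\Xi(s,d)\|\leq\kappa e^{\kappa|d|(c_1|\Re s|+c_0)} \label{eq:source}
\end{equation}
for all $s\in\C$ and $d\in\R$. Here $c_1=\max\{\|\Lb\|,\|\Cb\|\}$, $c_0=\max\{\|\Rb\|,\|\Gb\|\}$, and $\kappa<\infty$ is the gain of the corresponding lossless line.

This work determines how far \eqref{eq:source} can be improved for passive lines. The two rates can be lowered to $\tau=\sqrt{\lambda_{\max}(\Lb\Cb)}$ and $a$, and no further, at the cost of a polynomial in $d$. The main question is the degree of that polynomial. A single frequency can carry a Jordan block of size $n$, which suggests the degree $n-1$. We show that, for $n\geq2$, the worst-case degree is \emph{exactly $n-2$}, and that it is \emph{exactly $\lfloor n/2\rfloor-1$} when $\Gb=0$. The modal prediction is therefore correct, up to a constant, for all two-phase lines and for three-phase lines with $\Gb=0$. It can fail by an unbounded factor for a three-phase line with $\Gb\succ0$. It can also fail for a six-phase line that is diagonalizable at every frequency.

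Polynomial factors at a \emph{fixed} frequency are well known. They appear in the general solution of Faria and da Silva~\cite{faria86}, and in studies of exceptional points of two coupled lines~\cite{hanson,mealy}. Such a factor affects the gain only if the defective mode is the most attenuated one over the entire frequency axis. The square-root branch points described in~\cite{hanson} never have this property at a nonzero frequency, as Lemma~\ref{lem:slope} shows. We know of no earlier passive line with this property, and of no earlier determination of the optimal degree.

Several of the tools are borrowed. The Puiseux argument in Lemma~\ref{lem:slope} is standard in the study of the spectral abscissa~\cite{burke}. The transformation in Section~\ref{sec:iso} is a rational dressing in the sense of Zakharov and Shabat~\cite{zakharov}, and its solvability comes from a positivity argument like the vanishing lemma of~\cite{zhou}. The use of weighted bilinear forms and of Euler's identity follows Hanselka's construction of symmetric polynomial matrices~\cite{hanselka}, which builds on work of Bender. That construction passes to the normalization of the spectral curve, whereas here the branches must be joined into one Jordan block. See~\cite{kerner} for determinantal representations of singular curves in general. Finally, the limiting dispersion relation \eqref{eq:F0} is modelled on Whitham's wave hierarchies~\cite[Chapter 10]{whitham}.

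Section~\ref{sec:chain} proves the upper bounds. Section~\ref{sec:iso} shows how to create a Jordan block without changing any propagation constant. The extremal lines are constructed in Section~\ref{sec:general} for $\Gb\succ0$, and in Section~\ref{sec:G0} for $\Gb=0$. Section~\ref{sec:concl} concludes.

\subsection{Preliminaries}
\subsubsection{Linear algebra}
The imaginary unit is $\j$, the identity matrix is $\I$, and $\one$ is the vector of ones. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The transpose, without conjugation, is $X^\top$. If $X\in\C^{m\times m}$ has its spectrum in $\{\Re z\leq b\}$, then Schur triangularization gives~\cite{vanloan}
\begin{equation}
\|e^{dX}\|\leq e^{bd}\sum_{k=0}^{m-1}\frac{(d\|X\|_F)^k}{k!},\qquad d\geq0. \label{eq:schur}
\end{equation}

\subsubsection{Functions}
The order of a meromorphic function at $\sigma$ is $\ord_\sigma$, which is negative at a pole. A rational function is \emph{real} if it has real coefficients. An entire function $f$ of exponential type at most $b$, bounded on the imaginary axis, satisfies~\cite[Theorem 6.2.4]{boas}
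\begin{equation}
|f(s)|\leq e^{b|\Re s|}\sup_{\omega\in\R}|f(\j\omega)|. \label{eq:PL}
\end{equation}

\subsubsection{Perturbation theory}
The following facts are from~\cite[Chapter II]{kato}. Let $X(z)$ be a matrix holomorphic near $z=0$. On a small punctured disc, its eigenvalues, spectral projections and nilpotent parts are convergent Puiseux series, that is, series in $z^{1/l}$ for some integer $l\geq1$. The eigenvalue series have no negative powers, and the others have finitely many. The total projection for the eigenvalues that converge to a given eigenvalue of $X(0)$ is holomorphic, and its range has a holomorphic basis.

\section{Chain and ABCD matrices}\label{sec:chain}
\subsection{Transmission line model}
Every line in this paper satisfies the following.
\begin{assumption}[Passive line]\label{ass}
The constant matrices $\Lb,\Cb,\Rb,\Gb\in\R^{n\times n}$ are symmetric, with $\Lb,\Cb\succ0$ and $\Rb,\Gb\succeq0$.
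\end{assumption}
The bound \eqref{eq:source} also covers indefinite $\Rb$ and $\Gb$, which are not considered here. Define
\begin{gather*}
Z(s):=\Lb s+\Rb,\quad Y(s):=\Cb s+\Gb,\quad M:=ZY,\\
T(s):=\begin{bmatrix}0&Z(s)\\Y(s)&0\end{bmatrix},\qquad \Xi(s,d):=e^{dT(s)}.
\end{gather*}
Both $Z(s)$ and $Y(s)$ are invertible for $s\notin\R$, because their imaginary parts are definite. The Laplace transforms of the port variables obey~\cite[Section II]{source}
\[
\begin{bmatrix}V_{\rm in}(s)\\I_{\rm in}(s)\end{bmatrix}=\Xi(s,d)\begin{bmatrix}V_{\rm out}(s)\\I_{\rm out}(s)\end{bmatrix}.
\]
The chain matrix $\Xi(s,-d)$ is obtained from $\Xi(s,d)$ by conjugation with $\diag(-\I,\I)$, so the two have equal norms. Their common $\mathcal L_2$-gain is
\[
\|\Xi_d\|_\infty:=\sup_{\omega\in\R}\|\Xi(\j\omega,d)\|.
\]
The upper right block of $\Xi(s,d)$ is
\begin{equation}
B_d(s)=\chi_d(M(s))Z(s),\quad \chi_d(\lambda):=\frac{\sinh(d\sqrt\lambda)}{\sqrt\lambda}, \label{eq:B}
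\end{equation}
where $\chi_d$ is entire. The eigenvalues of $T(s)$ are the \emph{propagation constants}. They are the square roots, with both signs, of the eigenvalues of $M(s)$, since $\det(\gamma\I-T)=\det(\gamma^2\I-M)$.

\begin{defn}[Modal rates]
The \emph{peak attenuation} and the \emph{slowness} of a line are, respectively,
\begin{align*}
a&:=\sup\{\Re\gamma\mid\gamma\in\spec T(\j\omega),\ \omega\in\R\},\\
\tau&:=\sqrt{\lambda_{\max}(\Lb\Cb)}.
\end{align*}
\end{defn}
The norm dominates the spectral radius, so
\begin{equation}
\|\Xi_d\|_\infty\geq e^{ad},\qquad d\geq0. \label{eq:trivial}
\end{equation}
In particular, $0\leq a<\infty$ by \eqref{eq:source}.

\begin{remark}[Single frequencies]
Every complex matrix is similar to a symmetric one. After adding a large multiple of $(1+\j)\I$, a complex symmetric matrix has the form $\Rb+\j\Lb$ with $\Rb,\Lb\succ0$. Thus $M(\j)$ can have a Jordan block of size $n$, even when $\Cb=\I$ and $\Gb=0$.
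\end{remark}

\subsection{Low and high frequencies}
The two ends of the frequency axis are controlled by the behaviour of $T$ on the positive real axis.

\begin{lemma}\label{lem:real}
For real $s>0$, $T(s)$ and $M(s)$ are diagonalizable, with real nonzero eigenvalues. The spectral projection of $T(s)$ for an eigenvalue $\gamma$ has norm at most $\|T(s)\|/|\gamma|$.
\end{lemma}
\begin{proof}
Write $T=JD$, with $J:=\begin{bsmallmatrix}0&\I\\\I&0\end{bsmallmatrix}$ and $D:=\diag(Y,Z)\succ0$. Then $T$ is similar to the invertible symmetric matrix $D^{1/2}JD^{1/2}$, and $T^2=\diag(M,M^\top)$. This proves the first claim.

Let the real orthonormal columns of $X$ span the eigenspace for $\gamma$. Since $X=\gamma D^{-1}JX$,
\[
\gamma^{-1}X^\top JX=(JX)^\top D^{-1}(JX)\succeq\|T\|^{-1}\I .
\]
Distinct eigenspaces are $J$-orthogonal, because $JT$ is symmetric. The projection is therefore $X(X^\top JX)^{-1}X^\top J$, and the bound follows.
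\end{proof}

\begin{lemma}\label{lem:ends}
If $a>0$, there are $K,\eta>0$ such that $\|\Xi(\j\omega,d)\|\leq Ke^{ad}$ for all $d\geq0$, whenever $|\omega|\leq\eta$ or $|\omega|\geq1/\eta$.
\end{lemma}
\begin{proof}
Expand the spectral decomposition of $T(s)$ in Puiseux series at $0$ and at $\infty$, with the cut on the negative axis. The nilpotent parts vanish for $s>0$ by Lemma~\ref{lem:real}, and hence identically. Thus
\[
\Xi(s,d)=\sum_k e^{d\gamma_k(s)}\Pi_k(s).
\]
A Puiseux series that is bounded along the positive axis has no unbounded terms, so it is bounded in every direction.

As $s\to\infty$, each $\gamma_k(s)/s$ tends to an eigenvalue of the invertible leading coefficient of $T$. By Lemma~\ref{lem:real}, every $\Pi_k$ is bounded near $\infty$. In the same way, $\Pi_k$ is bounded near $0$ if $\gamma_k(0)\neq0$. The terms with $\gamma_k(0)=0$ sum to
\[
\frac1{2\pi\j}\oint e^{dz}(z\I-T(s))^{-1}\,\mathrm dz,
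\]
taken over a fixed small circle about $0$ of radius less than $a$. This is also $O(e^{ad})$. The case $\omega=0$ follows by continuity.
\end{proof}

\subsection{Modes of peak attenuation}
It remains to count the modes that can reach the peak together at an intermediate frequency. In this subsection, fix
\[
s_0=\j\omega_0\neq0,\qquad \gamma_0\in\spec T(s_0),\qquad \Re\gamma_0=a>0 .
\]

\begin{lemma}\label{lem:slope}
Every eigenvalue branch of $T(s)$ that tends to $\gamma_0$ as $s\to s_0$ has the form $\gamma_0+\varsigma(s-s_0)+o(|s-s_0|)$, with $\varsigma\in\R$.
\end{lemma}
\begin{proof}
For a nonconstant branch, there are integers $k,l\geq1$ and $c\neq0$ such that $T(s_0+\j t^l)$ has an eigenvalue $\gamma_0+ct^k+O(t^{k+1})$ for all small $t\in\C$. Its real part is at most $a$ whenever $t^l$ is real. Hence $\Re(ce^{\j\pi ik/l})\leq0$ for every integer $i$.

If $k<l$, the points $ce^{\j\pi ik/l}$ form a regular polygon centred at $0$ with at least three vertices, which is a contradiction. If $k=l$, then $\Re c=0$, so $\varsigma=c/\j$ is real. If $k>l$, then $\varsigma=0$.
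\end{proof}

The line constants are real, so the same constraint holds at $-s_0$. A degree count now limits the multiplicity.

\begin{lemma}\label{lem:mult}
Write $\gamma_0=\tau_0s_0+a$ with $\tau_0\in\R$, and let $q(s):=(\tau_0s+a)^2$. Let $m$ be the algebraic multiplicity of $\gamma_0$. Then $m\leq n-1$, unless $M\equiv q\I$. If $\Gb=0$, then $m\leq n/2$.
\end{lemma}
\begin{proof}
First, suppose that a real polynomial $\lambda$ of degree at most two satisfies $\lambda(s_0)=\gamma_0^2$, and that $\lambda(s)\in\spec M(s)$ for all $s$. We claim that $\lambda=q$. Indeed, $\lambda=q+t(s^2+\omega_0^2)$ for some $t\in\R$. The branch $\sqrt\lambda$ through $\gamma_0$ has slope $\tau_0+ts_0/\gamma_0$, with imaginary part $ta\omega_0/|\gamma_0|^2$. Lemma~\ref{lem:slope} forces $t=0$.

The multiplicity of $\gamma_0^2$ in $M(s_0)$ is also $m$, so $m\leq n$. Suppose $m=n$. By Lemma~\ref{lem:slope}, all eigenvalues of $M-q\I$ are $O(|s-s_0|)$. Their $k$th elementary symmetric function is a real polynomial of degree at most $2k$, with zeros of order at least $k$ at $\pm s_0$. It is therefore a constant multiple of $(s^2+\omega_0^2)^k$. Hence the eigenvalues of $M$ are $q+t_i(s^2+\omega_0^2)$ for constants $t_i$, which are real by Lemma~\ref{lem:real}. The claim gives $t_i=0$. Since $M(s)$ is diagonalizable for $s>0$, it follows that $M\equiv q\I$.

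Now let $\Gb=0$, and choose the real affine function $\ell$ with $s_0\ell(s_0)=\gamma_0^2$. The real polynomial
\[
\det(\ell(s)\I-Z(s)\Cb)=s^{-n}\det(s\ell(s)\I-M(s))
\]
has degree at most $n$. By Lemma~\ref{lem:slope}, it has zeros of order at least $m$ at $\pm s_0$. If $2m>n$, it vanishes identically, and the claim gives $s\ell(s)=q(s)$. This is impossible, since $q(0)=a^2>0$.
\end{proof}

\subsection{Growth bounds}
The local estimates can now be combined, and then extended to the complex plane.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, let $n\geq2$ and
\[
p:=\begin{cases}n-2,&\Gb\neq0,\\ \lfloor n/2\rfloor-1,&\Gb=0.\end{cases}
\]
There is a constant $K$, depending on the line, such that
\begin{equation}
\|\Xi(s,d)\|\leq K(1+|d|)^p\,e^{|d|(\tau|\Re s|+a)} \label{eq:main}
\end{equation}
for all $s\in\C$ and $d\in\R$. No such bound holds with a smaller value of $\tau$ or of $a$, whatever the choice of $K$ and $p$.
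\end{theorem}
\begin{proof}
It suffices to take $d\geq0$. Consider first $s=\j\omega$.

If $a=0$, the eigenvalues of $M(\j\omega)$ are real, so $\tr(\Lb\Gb+\Rb\Cb)=0$. This forces $\Rb=\Gb=0$. Then $\Xi(\j\omega,d)=e^{\j\omega dT(1)}$, which is bounded by Lemma~\ref{lem:real}.

Let $a>0$. By Lemma~\ref{lem:ends} and compactness, it suffices to prove \eqref{eq:main} near each $\omega_0\neq0$. If $M\equiv\gamma^2\I$ with $\gamma=\tau_0s+a$, then this follows from
\[
\Xi=\cosh(d\gamma)\I+\gamma^{-1}\sinh(d\gamma)T.
\]
Otherwise, use a holomorphic change of basis to split $T(s)$ into one block for each distinct eigenvalue $\gamma_0$ of $T(\j\omega_0)$, and apply \eqref{eq:schur} to each block. If $\Re\gamma_0<a$, the block contributes $O(e^{ad})$ on a small neighbourhood. If $\Re\gamma_0=a$, its size is at most $p+1$ by Lemma~\ref{lem:mult}, and it contributes $O((1+d)^pe^{ad})$.

The leading coefficient of $T$ is diagonalizable with spectral radius $\tau$, by Lemma~\ref{lem:real} for the lossless line. Estimating the exponential in its eigenbasis shows that $\Xi(\cdot,d)$ has exponential type at most $\tau d$. Applying \eqref{eq:PL} to $u^*\Xi(\cdot,d)v$, for unit vectors $u,v$, gives \eqref{eq:main}.

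Finally, $a$ cannot be reduced, by \eqref{eq:trivial}. Nor can $\tau$, because $T(s)$ has an eigenvalue $\tau s+o(s)$ as $s\to+\infty$.
\end{proof}

The rest of the paper shows that $p$ cannot be reduced either. Differentiating \eqref{eq:B} gives
\begin{equation}
\chi_d^{(k)}(\gamma^2)=d^k(2\gamma)^{-k-1}e^{d\gamma}\big(1+O(1/d)\big) \label{eq:chi}
\end{equation}
as $d\to\infty$, uniformly on compact subsets of $\{\Re\gamma>0\}$. This yields a sufficient condition.

\begin{lemma}\label{lem:jordan}
Suppose $M(\j\omega_0)$ has a Jordan block of size $m$ at $\gamma_0^2$, where $\omega_0\neq0$ and $\Re\gamma_0=a>0$. Then $\|B_d(\j\omega_0)\|\geq c\,d^{m-1}e^{ad}$ for some $c>0$ and all large $d$.
\end{lemma}
\begin{proof}
In a Jordan basis, $\chi_d(M(\j\omega_0))$ has the entry $\chi_d^{(m-1)}(\gamma_0^2)/(m-1)!$. Use \eqref{eq:B}, \eqref{eq:chi} and the invertibility of $Z(\j\omega_0)$.
\end{proof}

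\section{Isospectral lines}\label{sec:iso}
Lemma~\ref{lem:jordan} requires both a long Jordan block and an inequality on the attenuation at every frequency. The two requirements can be met separately, because the Jordan structure of a line can be changed while its propagation constants are held fixed.

\subsection{The transformation}
\begin{defn}[Weights and frames]\label{def:frame}
Let $\Sigma\subset\C\setminus\{0\}$ be a finite set, closed under conjugation, on which $Y$ is invertible. A \emph{weight} on $\Sigma$ is a matrix $H=f_0\I+f_1M$, with $f_0,f_1$ real rational functions, such that:
\begin{enumerate}
\item $H$ and $H^{-1}$ have no poles in $(\C\cup\{\infty\})\setminus\Sigma$;
\item all eigenvalues of $H(0)$ and $H(\infty)$ are positive.
\end{enumerate}
A \emph{frame} at $\sigma\in\Sigma$ is an $n\times n$ matrix $U$, meromorphic near $\sigma$, such that $U^\top YHU$ is holomorphic and invertible at $\sigma$, and $U^{-1}MU$ is holomorphic at $\sigma$.
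\end{defn}

The identity is always a weight. If $U$ is a frame at $\sigma$, its conjugate $s\mapsto\overline{U(\bar s)}$ is a frame at $\bar\sigma$. The next result assembles local frames into a new passive line.

\begin{proposition}\label{prop:dress}
Consider a line with $\Rb\succ0$, and with either $\Gb\succ0$ or $\Gb=0$. Let $H$ be a weight on $\Sigma$. For each $\sigma\in\Sigma$, let $U_\sigma$ be a frame at $\sigma$, with $U_{\bar\sigma}$ the conjugate of $U_\sigma$. Then there is a line $(\tilde Z,\tilde Y)$, satisfying the same conditions on its resistance and conductance, such that
\[
\tilde M:=\tilde Z\tilde Y=S^{-1}MS .
\]
Here $S$ is a real rational matrix, holomorphic and invertible outside $\Sigma$, and $U_\sigma^{-1}S$ is holomorphic and invertible at each $\sigma\in\Sigma$. In particular, the two lines have the same propagation constants at every $s\in\C$.
\end{proposition}
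\begin{proof}
The matrices $YH$ and $HZ$ are symmetric, and hence so is $H^{-1}Z$. Suppose a real symmetric matrix is the product of some $X\succ0$ and a matrix with positive eigenvalues. Then it is positive definite, as congruence by $X^{-1/2}$ shows. Therefore
\begin{equation}
\Cb H(\infty),\ H(\infty)^{-1}\Lb,\ H(0)^{-1}\Rb\succ0, \label{eq:pos}
\end{equation}
and $\Gb H(0)$ is positive definite or zero, according to $\Gb$.

Let $\mathcal V$ be the complex space of rational vectors $u$ that are finite at $\infty$, have poles only in $\Sigma$, and make $U_\sigma^{-1}u$ holomorphic at every $\sigma\in\Sigma$. We first show that $\dim\mathcal V\geq n$. Definition~\ref{def:frame} gives $2\ord_\sigma\det U_\sigma=-\ord_\sigma\det H$. The orders of a rational function sum to zero, so
\begin{equation}
\sum_{\sigma\in\Sigma}\ord_\sigma\det U_\sigma=0. \label{eq:ord}
\end{equation}
Let $\varpi(s):=\prod_\sigma(s-\sigma)^k$, with $k$ so large that each $\varpi U_\sigma$ is holomorphic. For a polynomial vector $v$ of degree at most $k|\Sigma|$, we have $v/\varpi\in\mathcal V$ if $(\varpi U_\sigma)^{-1}v$ is holomorphic at each $\sigma$. By the local Smith form, this imposes $nk+\ord_\sigma\det U_\sigma$ linear conditions at $\sigma$. Thus \eqref{eq:ord} gives
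\[
\dim\mathcal V\geq n(k|\Sigma|+1)-nk|\Sigma|=n .
\]

Next, the map $u\mapsto u(\infty)$ is injective on $\mathcal V$. Its kernel is closed under conjugation, so otherwise it contains a real $u\neq0$. The rational function $u^\top YHu$ has no finite poles, by the definition of a frame, and is $O(1/s)$ at infinity. It is therefore zero. But it is positive for large real $s$ by \eqref{eq:pos}, which is a contradiction.

Hence there is a unique matrix $S$ with columns in $\mathcal V$ and $S(\infty)=\I$. It is real by uniqueness. The order of $\det S$ is at least $\ord_\sigma\det U_\sigma$ at $\sigma\in\Sigma$, and at least zero elsewhere. By \eqref{eq:ord}, equality holds everywhere. This proves the invertibility claims.

Define the real symmetric rational matrices
\[
\tilde Y:=S^\top YHS,\qquad \tilde Z:=S^{-1}H^{-1}ZS^{-\top}.
\]
Then $\tilde Z\tilde Y=S^{-1}MS$, and neither matrix has a finite pole outside $\Sigma$. At $\sigma\in\Sigma$, the matrices $\tilde Y$, $\tilde Y^{-1}$ and $\tilde M$ are holomorphic, and so is $\tilde Z=\tilde M\tilde Y^{-1}$. Both $\tilde Y$ and $\tilde Z$ are $O(s)$ at infinity, so they are affine in $s$. Their coefficients are congruent to $\Gb H(0)$ and to the matrices in \eqref{eq:pos}.
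\end{proof}

\subsection{Companion frames}
Call a line \emph{split} at $s_0\notin\R$ if there is a matrix $E$, holomorphic and invertible near $s_0$, such that
\[
E^{-1}ME=\diag(\lambda_1,\dots,\lambda_n),\qquad E^\top YE=\I .
\]
If the first identity holds with $n$ distinct functions $\lambda_k$, the second can always be arranged. Indeed, the symmetry of $YM$ makes the invertible matrix $E^\top YE$ diagonal, and the columns of $E$ can be rescaled. For a weight $H$, we have $E^{-1}HE=\diag(h_k)$ with $h_k:=f_0+f_1\lambda_k$.

\begin{lemma}\label{lem:frame}
Let a line be split at $s_0\in\Sigma$. Suppose $\lambda_k=\phi_0+\phi_1\xi_k$ for $k\leq m$, where $\phi_0,\phi_1,\xi_k$ are holomorphic and the $\xi_k$ are distinct functions. Put
\[
\Delta_k:=\prod_{l\leq m,\ l\neq k}(\xi_k-\xi_l),\qquad V:=[\xi_k^{\,i-1}]_{k,i=1}^m .
\]
Suppose $\ord_{s_0}(h_k\Delta_k)$ is even for $k\leq m$, and $\ord_{s_0}h_k=0$ for $k>m$. Then there is a frame at $s_0$ with
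\[
U^{-1}MU=\diag(\phi_0\I+\phi_1\Gamma,\ \lambda_{m+1},\dots,\lambda_n),
\]
where $\Gamma=V^{-1}\diag(\xi_k)V$ is the companion matrix of $\prod_{k\leq m}(x-\xi_k)$.
\end{lemma}
\begin{proof}
The parity condition makes $D:=\diag((h_k\Delta_k)^{-1/2})_{k\leq m}$ meromorphic. Set $U:=E\diag(DV,\I)$. The formula for $U^{-1}MU$ is immediate, and $\Gamma$ is holomorphic.

The matrix $U^\top YHU$ consists of $\diag(h_k)_{k>m}$ and an $m\times m$ block with entries $\sum_k\xi_k^{\,i+i'-2}/\Delta_k$. By Euler's identity, $\sum_k\xi_k^r/\Delta_k$ is zero for $r<m-1$, one for $r=m-1$, and a polynomial in the $\xi_k$ for $r\geq m$. That block is therefore holomorphic, with determinant $\pm1$.
\end{proof}

\begin{remark}[Jordan block]\label{rem:block}
Take $\phi_0=0$, $\phi_1=1$ and $\xi_k=\lambda_k$, and suppose $\lambda_1(s_0)=\dots=\lambda_m(s_0)$. Then $\Gamma(s_0)$ is the companion matrix of an $m$th power of a linear factor. If this frame is used in Proposition~\ref{prop:dress}, then $\tilde M(s_0)$ has a Jordan block of size $m$ at $\lambda_1(s_0)$.
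\end{remark}

\section{Extremal lines with conductance}\label{sec:general}
\subsection{Coincident modes}
Let $n\geq2$ and $m:=n-1$. We first construct a split line in which $m$ modes reach the peak attenuation together, at $s=\j$. For a small parameter $\epsilon$ and $k=1,\dots,n$, put
\[
x_k:=\frac k{n+1},\quad g_k:=\epsilon(1-x_k),\quad b_k:=\frac{x_k^2}{1+g_k^2}.
\]
The polynomial $(s+\epsilon)^2-\epsilon^2b_k(s^2+1)$ vanishes at $-g_k$. It factors as $z_ky_k$, where
\[
y_k:=s+g_k,\qquad z_k:=(1-\epsilon^2b_k)s+\epsilon\frac{1-b_k}{1-x_k}.
\]
For $w\in\C^n$ near $\one$, let
\begin{align*}
W(s)&:=\Re(ww^\top)+s\Im(ww^\top)\\
&\phantom{:}=\tfrac{1-\j s}2ww^\top+\tfrac{1+\j s}2\bar w\bar w^\top ,
\end{align*}
with real and imaginary parts taken entrywise, and define
\begin{equation}
Y:=\diag(y_k),\qquad Z:=\diag(z_k)-\epsilon^2W. \label{eq:base}
\end{equation}
For small $\epsilon>0$ we have $z_k(0)\geq\epsilon$, so this is a line with $\Rb,\Gb\succ0$. It satisfies
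\[
M=(s+\epsilon)^2\I-\epsilon^2N,\quad N:=(s^2+1)\diag(b_k)+WY .
\]

The matrix $W$ has rank at most two, and its principal $2\times2$ minors are $-(s^2+1)(\Im(w_k\bar w_l))^2$. Expansion in principal minors therefore gives
\begin{equation}
\det\big((s^2+1)\theta\I-N(s)\big)=(s^2+1)^mF(s,\theta), \label{eq:det}
\end{equation}
where
\begin{multline*}
\frac{F(s,\theta)}{\prod_k(\theta-b_k)}=s^2+1-\sum_k\frac{W_{kk}\,y_k}{\theta-b_k}\\
-\sum_{k<l}\frac{(\Im(w_k\bar w_l))^2y_ky_l}{(\theta-b_k)(\theta-b_l)} .
\end{multline*}
Thus $F$ is a real polynomial of degree at most two in $s$, and $F(\j,\cdot)$ has degree at most $m$. Both $N$ and $F$ depend smoothly on $(\epsilon,w)$. At $(\epsilon,w)=(0,\one)$,
\begin{equation}
\begin{aligned}
N&=(s^2+1)\diag(x_k^2)+s\one\one^\top,\\
F&=(s^2+1)P(\theta)-sP'(\theta),
\end{aligned}\label{eq:F0}
\end{equation}
with $P(\theta):=\prod_k(\theta-x_k^2)$. The zeros $t_1,\dots,t_m$ of $P'$ are real and simple, and strictly interlace the $x_k^2$.

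The vector $w$ is now chosen so that $m$ attenuations are stationary at $\omega=1$.

\begin{lemma}\label{lem:tune}
There is a smooth function $w(\epsilon)$, with $w(0)=\one$, such that for all small $\epsilon$,
\begin{equation}
F(\j,\theta)=-\j n\prod_{l=1}^m\big(\theta-(1-\j\epsilon)t_l\big). \label{eq:tune}
\end{equation}
\end{lemma}
\begin{proof}
The equation holds at $(0,\one)$ by \eqref{eq:F0}. Since $W_{kk}(\j)=w_k^2$, and the double sum vanishes to second order at $w=\one$, the real derivative of $w\mapsto F(\j,\cdot)$ at that point is
\[
u\mapsto-2\j\sum_ku_k\frac{P(\theta)}{\theta-x_k^2}.
\]
By Lagrange interpolation, this maps $\C^n$ bijectively onto the complex polynomials of degree at most $m$. Apply the implicit function theorem.
\end{proof}

Fix $w=w(\epsilon)$. For $(s,\epsilon)$ near $(\j,0)$, let $\theta_l(s)$ be the simple zero of $F(s,\cdot)$ with $\theta_l(\j)=(1-\j\epsilon)t_l$. It is holomorphic in $s$, and jointly smooth in $(s,\epsilon)$. The eigenvalues of $N(s)$ are then
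\begin{equation}
\nu_l(s):=(s^2+1)\theta_l(s),\qquad l=1,\dots,m, \label{eq:nu}
\end{equation}
and one further eigenvalue $\nu_n(s)$ close to $\j n$.

\begin{lemma}\label{lem:peak}
For small $\epsilon>0$, the line \eqref{eq:base} is split at $\j$ and has peak attenuation $a=\epsilon$. The only positive frequency at which the peak is attained is $\omega=1$.
\end{lemma}
\begin{proof}
The matrix $N(\j)=ww^\top Y(\j)$ has rank one and nonzero trace, so its zero eigenvalue is semisimple. Let $\Pi(s)$ be the total projection for $\nu_1,\dots,\nu_m$. Then $N\Pi$ vanishes at $\j$, and $N\Pi/(s^2+1)$ is holomorphic. On the range of $\Pi$, it has the simple eigenvalues $\theta_l(s)$. Hence $N$ has a holomorphic eigenbasis, and the line is split at $\j$.

Since $\epsilon+\j\in\spec T(\j)$, we have $a\geq\epsilon$. For the converse, it suffices by conjugation to take $\omega\geq0$. Let $\gamma=\alpha+\j\beta$ satisfy $\gamma^2=(\epsilon+\j\omega)^2-\epsilon^2\nu$, with $\nu\in\spec N(\j\omega)$. Then
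\begin{align*}
4(\epsilon^2-\alpha^2)(\epsilon^2+\beta^2)&=4\epsilon^2(\epsilon^2-\Re\gamma^2)-(\Im\gamma^2)^2\\
&=4\epsilon^3\Psi,
\end{align*}
where
\[
\Psi:=\omega\Im\nu+\epsilon\Re\nu-\tfrac\epsilon4(\Im\nu)^2 .
\]
By continuity, it is enough to show that $\Psi>0$ for $0<\omega\neq1$. The neighbourhoods in the first two steps below can be chosen independently of small $\epsilon$.

\emph{Near $\omega=0$ and $\omega=\infty$.} For $(s,\epsilon)$ near $(0,0)$, the eigenvalues of $N(s)$ are simple, and are real for real $s$. At $\epsilon=0$ they equal $x_k^2+s+O(s^2)$. The same is true of $s^2N(1/s)$, which coincides with $N(s)$ at $\epsilon=0$. Consequently, for both small and large $\omega$,
\[
\omega/2\leq\Im\nu\leq2\omega,\qquad \Re\nu\geq-\omega^2 .
\]
This gives $\Psi\geq\omega^2(\tfrac12-2\epsilon)>0$.

\emph{Near $\omega=1$.} For $\nu=\nu_n$, the value of $\Psi$ is close to $n$. For $l\leq m$, let $\psi_l(\omega)$ be the value of $\Psi$ at $\nu=\nu_l(\j\omega)$. At $\omega=1$, this eigenvalue vanishes and has $\omega$-derivative $-2(1-\j\epsilon)t_l$. Therefore
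\[
\psi_l(1)=0,\qquad\psi_l'(1)=2\epsilon t_l-2\epsilon t_l=0 .
\]
When $\epsilon=0$, \eqref{eq:F0} gives $\sum_k(\theta_l-x_k^2)^{-1}=(1-\omega^2)/(\j\omega)$. Taking imaginary parts,
\[
\psi_l(\omega)=\frac{(1-\omega^2)^2}{\sum_k|\theta_l(\j\omega)-x_k^2|^{-2}} .
\]
Hence $\psi_l''>0$ for all $(\omega,\epsilon)$ near $(1,0)$, and $\psi_l>0$ there unless $\omega=1$.

\emph{The remaining frequencies.} These form a compact subset of $(0,\infty)\setminus\{1\}$, so it suffices to prove $\Im\nu>0$ when $\epsilon=0$. For a unit eigenvector $v$, \eqref{eq:F0} gives $\Im\nu=\omega|\one^\top v|^2$. If $\one^\top v=0$, then $v$ is an eigenvector of $\diag(x_k^2)$. It then has exactly one nonzero entry, which contradicts $\one^\top v=0$.
\end{proof}

\subsection{Growth bounds}
The $m$ coincident modes can now be joined. For even $m$, the parity condition of Lemma~\ref{lem:frame} requires a nontrivial weight.

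\begin{theorem}[Extremal line]\label{thm:general}
For every $n\geq2$, there is an $n$-phase line with $\Rb,\Gb\succ0$, and a constant $c>0$, such that for all large $d$,
\[
\|\Xi_d\|_\infty\geq\|B_d(\j)\|\geq c\,d^{n-2}e^{ad}.
\]
\end{theorem}
\begin{proof}
Take the line of Lemma~\ref{lem:peak}, with $\lambda_k=(s+\epsilon)^2-\epsilon^2\nu_k$, and put $\xi_k=\lambda_k$. For distinct $k,l\leq m$, the difference $\lambda_k-\lambda_l$ has a simple zero at $\j$, by \eqref{eq:nu}. Thus $\ord_{\j}\Delta_k=m-1$.

If $m$ is odd, Lemma~\ref{lem:frame} applies with $H=\I$ and $\Sigma=\{\pm\j\}$.

Suppose $m$ is even. On $(x_n^2,\infty)$, the function $P'/P$ decreases from $\infty$ to $0$ with negative derivative. Hence $2P-P'$ has a simple zero $\rho_0>x_n^2$. At $\epsilon=0$, the discriminant of the quadratic $F(\cdot,\theta)$ is $P'^2-4P^2$, which also has a simple zero at $\rho_0$. Moreover, at $\epsilon=0$,
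\[
F(s,\rho_0)=P(\rho_0)(s-1)^2,\qquad\partial_\theta F(1,\rho_0)\neq0 .
\]
A simple real zero persists under real perturbations. So for small $\epsilon$ there are real numbers $\rho$, $s_1$, $c'$, close to $\rho_0$, $1$, $P(\rho_0)$ respectively, with
\[
F(s,\rho)=c'(s-s_1)^2,\qquad\partial_\theta F(s_1,\rho)\neq0 .
\]
Let $\Sigma:=\{\j,-\j,s_1\}$, and define
\[
Q(s):=\rho(s^2+1)\I-N(s),\qquad H(s):=\frac{Q(s)}{(s-s_1)^2}.
\]
By \eqref{eq:det}, $\det Q=c'(s^2+1)^m(s-s_1)^2$. The real matrices $H(0)$ and $H(\infty)$ are close to $\diag(\rho_0-x_k^2)$, whose entries are positive and distinct. Therefore $H$ is a weight on $\Sigma$.

Zero is a simple eigenvalue of $Q(s_1)$, since $\partial_\theta F(s_1,\rho)\neq0$. By the formula for $\det Q$, the corresponding eigenvalue of $Q(s)$ has a zero of order exactly two at $s_1$. Let $\Pi_1(s)$ be its spectral projection, and put
\[
U:=\Pi_1+(s-s_1)(\I-\Pi_1).
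\]
This matrix is real for real $s$. It commutes with $M$, and $U^\top Y=YU$ because $M^\top Y=YM$. Furthermore,
\[
U^\top YHU=Y\Big(\frac{Q\Pi_1}{(s-s_1)^2}+Q(\I-\Pi_1)\Big)
\]
is holomorphic and invertible at $s_1$. So $U$ is a frame at $s_1$.

At $\j$, we have $h_n(\j)=-\nu_n(\j)/(\j-s_1)^2\neq0$. For $k\leq m$,
\[
h_k(s)=\frac{(s^2+1)(\rho-\theta_k(s))}{(s-s_1)^2}
\]
has a simple zero at $\j$, since $\rho_0>t_k$. Thus $\ord_{\j}(h_k\Delta_k)=m$ is even, and Lemma~\ref{lem:frame} applies again.

In both cases, Proposition~\ref{prop:dress} gives a line with $\Rb,\Gb\succ0$ and peak attenuation $a=\epsilon$. By Remark~\ref{rem:block}, $\tilde M(\j)$ has a Jordan block of size $n-1$ at $(a+\j)^2$. Lemma~\ref{lem:jordan} completes the proof.
\end{proof}

\subsection{Implications of the bounds}
\subsubsection{Transmission loss}
With the output port short-circuited, $V_{\rm in}=B_dI_{\rm out}$. The worst-case loss from input voltage to output current, in nepers, is therefore $\log\sup_\omega\|B_d(\j\omega)\|$. For a passive line with $n\geq2$, Theorem~\ref{thm:upper} bounds it by
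\[
ad+(n-2)\log d+O(1),\qquad d\to\infty,
\]
and the line of Theorem~\ref{thm:general} attains this value. For $n\geq3$, the loss can thus exceed the largest modal loss by an unbounded amount.

\subsubsection{Insufficiency of modal data}
The line \eqref{eq:base} has a holomorphic eigenbasis at $\pm\j$, and it attains its peak at no other nonzero frequency. The proof of Theorem~\ref{thm:upper} then gives $\|\Xi_d\|_\infty=O(e^{ad})$ for this line. Two passive lines can therefore share their propagation constants at every complex frequency, while the ratio of their gains grows like $d^{n-2}$.

\section{Extremal lines without conductance}\label{sec:G0}
\subsection{Tangent modes}
When $\Gb=0$, Lemma~\ref{lem:mult} allows only one peak mode for every two phases. We therefore start from uncoupled two-phase lines with $Y=s\I$ and
\begin{equation}
Z(s)=\begin{bmatrix}l_1s+r_1&r\\r&l_2s+r_2\end{bmatrix}. \label{eq:two}
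\end{equation}
Suppose $\omega>0$, and $Z(\j\omega)$ has the eigenvalue $\varrho+\j\omega l$ with $\varrho,l\in\R$. The corresponding attenuation $\alpha=|\Re\gamma|$, where $\gamma^2=\j\omega(\varrho+\j\omega l)$, satisfies
\begin{equation}
\varrho^2=4l\alpha^2+4\alpha^4/\omega^2 . \label{eq:alpha}
\end{equation}

\begin{lemma}\label{lem:conics}
For every $m\geq1$, there are $m$ lines of the form \eqref{eq:two}, with $\Rb\succ0$ and a common peak attenuation $a>0$, and numbers $s_0=\j\omega_0\neq0$ and $\gamma_0$ with $\Re\gamma_0=a$, such that:
\begin{enumerate}
\item in each line, $Z(\j\omega)$ has distinct eigenvalues for all $\omega\in\R$;
\item the matrix $M$ of the $k$th line has an eigenvalue $\lambda_k(s)$ with $\lambda_k(s_0)=\gamma_0^2$;
\item $\ord_{s_0}(\lambda_k-\lambda_l)=2$ for $k\neq l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Begin with $(l_1,l_2,r_1,r_2,r)=(1.1,\,0.9,\,1,\,1,\,0.5)$. The eigenvalues of $Z(\j\omega)$ are
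\[
\mu_\pm=1+\j\omega\pm\tfrac1{10}\sqrt{25-\omega^2}.
\]
Let $\alpha_\pm$ be their attenuations, and apply \eqref{eq:alpha}. For $\omega\geq5$, both have $\varrho=1$ and $l\geq0.9$, so $\alpha_\pm<0.55$. For $\omega<5$, both have $l=1$, and $\alpha_-\leq0.5$. On the other hand, $\alpha_+(0)=0$, while $\varrho=1.4$ at $\omega=3$ gives $\alpha_+(3)>0.6$. The peak attenuation $a$ is therefore attained by $\alpha_+$ in $(0,5)$.

On that branch, with $x=\omega^2$,
\[
4a^2+\frac{4a^4}x-\varrho^2=4(a^2-\alpha_+^2)\Big(1+\frac{a^2+\alpha_+^2}x\Big).
\]
The left side has positive second derivative in $x$, because $\varrho^2=(1+\frac1{10}\sqrt{25-x})^2$ is concave. Thus $\alpha_+$ has a unique maximizer, at which $\alpha_+''<0$.

For nearby parameters, the eigenvalues of $Z$ are $l_is+r_i+O(1/s)$ at infinity, uniformly. The attenuations thus converge uniformly to $r_i/(2\sqrt{l_i})$ as $\omega\to\infty$. By continuity, there are an open interval $\Omega\subset(0,5)$ and an open neighbourhood $\mathcal N$ of the parameters with the following property. For every line in $\mathcal N$, $\alpha_+$ has a unique stationary point in $\Omega$, and attains the peak attenuation there.

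Now fix a line in $\mathcal N$ with $r_1\neq r_2$. Let $a$ be its peak attenuation, and $\omega_0$ its stationary point. The discriminant of $f(s,\mu):=\det(\mu\I-Z(s))$ is
\[
\big((l_1-l_2)s+r_1-r_2\big)^2+4r^2 .
\]
It has two simple nonreal zeros, neither on the imaginary axis. Let $\ell$ be the real affine function with $\ell(s_0)=\mu_+(s_0)$. The real polynomial $f(s,\ell(s))$ has degree at most two and vanishes at $\pm s_0$. It is not identically zero, because the discriminant is not a square. Hence $\mu_+-\ell$ has a simple zero at $s_0$.

For small real $t$, consider
\[
f_t(s,\mu):=\frac{f(s,\mu)+t(\mu-\ell(s))^2}{1+t}.
\]
This is again the characteristic polynomial of a line in $\mathcal N$ with $r_1\neq r_2$. Indeed, the five parameters are recovered continuously from the coefficient of $\mu$, and by completing the square in the discriminant. Clause 1 follows.

The zero $\mu_t$ of $f_t$ near $\mu_+$ satisfies $\mu_t(s_0)=\mu_+(s_0)$ and
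\[
(\mu_t-\mu_+)(\mu_t-\mu_-)=-t(\mu_t-\ell)^2 .
\]
This shows first that $\mu_t-\mu_+=O((s-s_0)^2)$, and then that
\[
\mu_t-\mu_+=tc(s-s_0)^2+O((s-s_0)^3),
\]
with $c\neq0$ independent of $t$. The attenuation of $\mu_t$ is thus stationary at $\omega_0$, with value $a$. By the choice of $\mathcal N$, this is the peak attenuation of the perturbed line. Take $m$ distinct small values of $t$, and let the $\lambda_k$ be the corresponding functions $s\mu_t$.
\end{proof}

\subsection{Growth bounds}
By Clause 1, each line in Lemma~\ref{lem:conics} is split at $s_0$, and hence so is their direct sum. The tangency in Clause 3 supplies the parity condition.

\begin{theorem}[Extremal line without conductance]\label{thm:G0}
For every $n\geq2$, there is an $n$-phase line with $\Rb\succ0$ and $\Gb=0$, and constants $\omega_0,c>0$, such that for all large $d$,
\[
\|\Xi_d\|_\infty\geq\|B_d(\j\omega_0)\|\geq c\,d^{\lfloor n/2\rfloor-1}e^{ad}.
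\]
\end{theorem}
\begin{proof}
Take the direct sum of the lines in Lemma~\ref{lem:conics}, with $m=\lfloor n/2\rfloor$. Let $\Sigma=\{\pm s_0\}$, $H=\I$ and $\xi_k=\lambda_k$. Then $\ord_{s_0}\Delta_k=2(m-1)$ is even. Lemma~\ref{lem:frame}, Proposition~\ref{prop:dress} and Remark~\ref{rem:block} give a $2m$-phase line with peak attenuation $a$, and with a Jordan block of size $m$ at $\gamma_0^2$.

If $n$ is odd, append an uncoupled phase with $Z=s+a$ and $Y=s$. Its attenuation is at most $a/2$, by \eqref{eq:alpha}. Now apply Lemma~\ref{lem:jordan}.
\end{proof}

A different frame leaves $\tilde M(s_0)$ diagonalizable, and still produces half of this exponent.

\begin{theorem}[Diagonalizable lines]\label{thm:diag}
For every integer $k\geq1$, there is a line with $n=4k+2$, $\Rb\succ0$ and $\Gb=0$, such that $(\Lb\j\omega+\Rb)(\Cb\j\omega+\Gb)$ is diagonalizable for every $\omega\in\R$, and
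\[
\|\Xi_d\|_\infty\geq c\,d^ke^{ad}
\]
for some $c>0$ and all large $d$.
\end{theorem}
\begin{proof}
Take the direct sum from Lemma~\ref{lem:conics} with $m=2k+1$, and let $\Sigma=\{\pm s_0\}$ and $H=\I$. In Lemma~\ref{lem:frame}, choose
\[
\phi_0=\lambda_1,\qquad\phi_1=s-s_0,\qquad\xi_l=\frac{\lambda_l-\lambda_1}{s-s_0}.
\]
Then $\ord_{s_0}\Delta_l=2k$ is even, so Proposition~\ref{prop:dress} applies. Since $\phi_1(s_0)=0$, the matrices $\tilde M(\pm s_0)$ are diagonalizable. Elsewhere on the imaginary axis, $\tilde M$ is similar to $M$, which is diagonalizable by Clause 1 of Lemma~\ref{lem:conics}.

Near $s_0$, the matrix $U^{-1}S$ and its inverse are bounded. They conjugate $\chi_d(\tilde M)$ to a matrix with leading block $V^{-1}\diag(\chi_d(\lambda_l))V$. The $(m,1)$ entry of that block is the leading coefficient of an interpolating polynomial, namely
\begin{equation}
\sum_{l=1}^m\frac{\chi_d(\lambda_l)}{\Delta_l}=(s-s_0)^{2k}\,\chi_d[\lambda_1,\dots,\lambda_m]. \label{eq:entry}
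\end{equation}
By the Hermite--Genocchi formula~\cite[Appendix B]{higham}, the divided difference on the right is an average of $\chi_d^{(2k)}/(2k)!$ over the convex hull of the $\lambda_l$.

Set $s=s_0+\j\delta d^{-1/2}$, with $\delta>0$. The hull has diameter $O(\delta^2/d)$. The branch $\gamma_1:=\sqrt{\lambda_1(s)}$ near $\gamma_0$ has real part $a+O(\delta^2/d)$, because the attenuation is stationary at $\omega_0$. By \eqref{eq:chi}, throughout the hull,
\[
\chi_d^{(2k)}=d^{2k}(2\gamma_0)^{-m}e^{d\gamma_1}\big(1+O(\delta^2)+o(1)\big)
\]
as $d\to\infty$. For a fixed small $\delta$, the modulus of \eqref{eq:entry} is therefore at least a positive constant times $d^{-k}d^{2k}e^{ad}$. The result follows from \eqref{eq:B}, since $\tilde Z^{-1}$ is bounded near $s_0$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For passive lines with constant parameters, the optimal exponential rates in the growth bound of~\cite{source} are the slowness and the peak modal attenuation. For $n\geq2$, the accompanying polynomial has worst-case degree $n-2$, which falls to $\lfloor n/2\rfloor-1$ in the absence of shunt conductance.

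Diagonalizability at every frequency is neither necessary nor sufficient for the polynomial factor to be absent. The first line in the proof of Lemma~\ref{lem:conics} is defective at $\omega=5$, and yet obeys \eqref{eq:main} with $p=0$. The lines of Theorem~\ref{thm:diag} are defective at no frequency, and they violate that bound.

The results are asymptotic in the length, and their constants depend on the line. The extremal lines are finely tuned: the proof of Theorem~\ref{thm:upper} gives $p=0$ whenever all peak modes at nonzero frequencies are simple. They satisfy Assumption~\ref{ass}, but we do not claim that they arise from a particular arrangement of wires. The optimal exponent within the class of diagonalizable lines remains open.

\end{document}
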